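\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\lap}{\lessapprox}

\title{Parametric Transport Equations and the Cost of\\ Time Integration in Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

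\begin{abstract}
Suppose that a convection field with $m$ spatial and $d$ parametric variables can be approximated to accuracy $\e$, at each fixed time, by neural networks of size $\e^{-q}$. For compositionally sparse fields, Dahmen obtained networks of size about $\e^{-(q+1)}$ for the characteristics. We lower the exponent to $\max\{q,2(q+1)/3\}$, with polynomial dependence on $d$ and Lipschitz constants independent of $\e$. For Lipschitz fields that are affine in the parameters, his bound $d\,\e^{-(m+1)}$ becomes $d\,\e^{-p}$ with $p=\max\{m,4/3\}$. Up to logarithms, this is optimal jointly in $d$ and $\e$ among ReLU networks of polylogarithmic depth and polynomially bounded weights. We also determine the optimal power of $\e$ at every larger depth; without a depth restriction it is $\e^{-p/2}$. The results carry over to solutions of the transport equation.
\end{abstract}

\section{What this is about}

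{\bf Background:} Solutions of parametric transport equations are in general only Lipschitz continuous in the parameters. Approximation bounds based on smoothness, such as those of Laakmann and Petersen \cite{LP}, therefore have the number $d$ of parameters in the exponent. Dahmen \cite{D} showed that structure in the convection field can replace smoothness. If the field is affine in the parameters and $L$-Lipschitz in $m$ spatial variables, he approximates its characteristics up to time $\widehat T$ within $\e$ by a network $\cN$ of size
\begin{equation}\label{old}
\#\cN\lesssim d\,E^{m+1}\log^2E,\qquad E\eqsim e^{L\widehat T}/\e ,
\end{equation}
see \cite[(1.1) and Theorem 4.6]{D}. For compositionally sparse fields whose values at a fixed time cost $\e^{-q}$ weights, his exponent is $q+1$ \cite[Theorem 4.2]{D}.

The additional power of $1/\e$ counts time nodes, at each of which the field is fully resolved. Emulations of the Euler scheme have the same product structure \cite{BCJW,KG,Mu}. Since $m+1$ is also the exponent of a Lipschitz ball in space and time, one might expect \eqref{old} to be sharp.

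\medskip\noindent
{\bf Objectives:} We determine how much time integration actually costs. With
\[
q^*:=\max\Big\{q,\frac{2(q+1)}3\Big\},\qquad p:=m^*=\max\Big\{m,\frac43\Big\},
\]
the exponents of $1/\e$ change as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & \cite{D} & this paper\\ \hline
characteristics, compositionally sparse field & $q+1$ & $q^*$\\
characteristics, affine field, polylogarithmic depth & $m+1$ & $p$ (optimal)\\
characteristics, affine field, any depth & $m+1$ & $p/2$ (optimal)\\
solutions, data of compositional order $\alpha$ & $m+1+\max\{1,\frac{m+1}\alpha\}$ & $(m+\frac{m+1}\alpha)^*$
\end{tabular}
\end{center}
None of these exponents involves $d$. For $q\ge2$, the whole parametric flow has the same exponent as a single snapshot of the field.

\medskip\noindent
{\bf Layout:} Sections \ref{sec:net} and \ref{sec:transport} fix the setting. The results are stated in \S\,\ref{sec:main}, discussed in \S\,\ref{sec:comments}, and proved in \S\,\ref{sec:proofs}. Two lemmas on networks are proved in the Appendix.

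The proofs use several known ideas. Macro time steps and fixed-point iterations come from \cite{D}. Sampling fine corrections less often than coarse ones is the multilevel Monte Carlo principle \cite{H,G}. Our recursion is a relative of the multilevel Picard scheme in \cite{BHJM}. For $q>2$, Jacot \cite{J} showed that a randomized multilevel Euler method can compute a trajectory, in mean square, at the cost of one accurate evaluation of the drift. The order $3/2$ of randomized quadrature for Lipschitz integrands goes back to Bakhvalov \cite{Ba}; see \cite{HM,KW} for differential equations. Fixing a good random sample to obtain a network is also standard \cite{Bar,HJKN}. Halving an exponent by bit extraction \cite{BMM} is due to Yarotsky \cite{Y18}.

Our contribution is a scheme that shares its samples between all times and all parameter values, a way of evaluating it with few bit extractions, and lower bounds that match it.

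\paragraph{Notational Conventions:} We write $|\cdot|$ for the maximum norm, to which all Lipschitz constants refer. Throughout, $0<\e<1$, the normalized time horizon is $T\in\mathbb N$, and $E:=e^T/\e$. Constants $c,C>0$ depend only on $m$ and on the numbers $q,\beta,\Gamma$ in Definition \ref{def:B}. The relation $X\lap X'$ means $X\le C(\log(dE))^CX'$. In particular, $T\lap1$.

\section{Networks}\label{sec:net}

\subsection{Conventions and Approximation Classes}

A network is a directed acyclic graph with ReLU hidden units and affine output units. Connections may skip layers, as in \cite{BHLM,D,Y17}. The size $\#\cN$ is the number of weights and biases, and the depth is the length of a longest path.

Affine hidden units can be simulated at the cost of an absolute factor, since $s=s_+-(-s)_+$. The maximum or minimum of $N$ numbers needs size $O(N)$ and depth $O(\log N)$. Clipping to an interval and Boolean gates have constant size. Hence arithmetic on numbers given by $b$ binary digits can be done exactly, with size polynomial in $b$.

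\begin{definition}\label{def:B}
Fix $q\ge1$, $\beta\ge0$, $\Gamma\ge1$, and let $M\ge1$. A function $g$ on a box belongs to $\cB^q(M)$ if for every $\delta\in(0,1]$ there is a network $B$ with
\[
\|g-B\|_\infty\le\delta,\qquad \#B\le M\delta^{-q}\big(\log_2(2/\delta)\big)^\beta .
\]
It belongs to $\cB^q_{\rm st}(M)$ if these networks can be chosen $\Gamma$-Lipschitz.
\end{definition}

\begin{remark}\label{rem:ex}
(a) By \cite[Theorem 2.15]{D}, a ball in Dahmen's compositional class $\mathcal A^{\gamma,s}$ lies in some $\cB^q(M)$. Here $q=s+(s+1)/\alpha$ if $\gamma(r)\eqsim r^\alpha$, and $q=s$ if $\gamma$ grows exponentially. His networks may contain multilinear units. Theorems \ref{thm:gen}(a) and \ref{thm:sol}(a) use the networks $B$ only as building blocks, so they also hold under that convention.

(b) Let $g$ be $1$-Lipschitz on $[-R,R]^m$, $R\ge1$. Take the maximum over a $\delta/4$-net of points $\xi$ in
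\begin{equation}\label{mcshane}
x\mapsto\max_\xi\big(g(\xi)-|x-\xi|\big),
\end{equation}
componentwise if $g$ is vector valued. This is a $1$-Lipschitz network with error at most $\delta/2$ and size at most $C(R/\delta)^m$.

If $|g|\le1$, clip it to $[-1,1]$ and multiply by $y_j\in[-1,1]$ using $uv=|\frac{u+v}2|^2-|\frac{u-v}2|^2$. Replace the square on $[0,1]$ by its piecewise linear interpolant with mesh $2^{-k}$. That interpolant is $2$-Lipschitz, has error at most $4^{-k}$, and is a network of size $O(k)$ with bounded weights \cite[Proposition 2]{Y17}. Thus $y_jg(x)\in\cB^m_{\rm st}(CR^m)$, with $\beta=0$ and $\Gamma=4$. The networks have depth at most $C\log(2R/\delta)$ and weights at most $CR$.
\end{remark}

\subsection{Two Tools}

The first lemma passes from a grid to the whole box and makes the network Lipschitz stable. It is a variant of the shifting technique in \cite{LSYZ} with a number of shifts that is linear in the dimension.

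\begin{lemma}\label{lem:ext}
Let $R\in\mathbb N$, let $U\subset[-R,R]^N$ be a box with integer vertices, and let $F:U\to[-R,R]^m$ be $G$-Lipschitz. Let $h\le1$ and $\rho\in(N,2N]$ be powers of two. Suppose that a network $\cN_0$ approximates $F$ within $Gh$ on $U\cap(h/\rho)\Z^N$, where its input may be supplied by binary digits. Then there is a network $\cN$ with
\[
\|F-\cN\|_{L_\infty(U)}\le2Gh,\qquad \Lip(\cN|_U)\le48NG .
\]
With $b=\log(2NR/h)$, its size is at most $CN(\#\cN_0+Nb)$ and its depth is at most $\dep\cN_0+Cb$.
\end{lemma}

The second lemma says that a sum of many table entries requires only one bit extraction.

\begin{lemma}\label{lem:table}
Let $\Theta_1,\dots,\Theta_N$ be nonempty tables with $H$ entries in total. Suppose that all entries are integers of modulus less than $2^b$, where $b\in\mathbb N$ and $2^b\ge H$. For every $D\ge1$ there is a network of
\[
\text{size}\ \le Cb\big(N+H/D+\sqrt H\big),\qquad \text{depth}\ \le CbD,
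\]
which maps the digits of addresses $\kappa_\nu$ and of integers $|c_\nu|<2^b$ to the digits of $\sum_{\nu=1}^Nc_\nu\Theta_\nu[\kappa_\nu]$.
\end{lemma}

\section{Linear Parametric Transport Equations}\label{sec:transport}

\subsection{The Model Problem and its Characteristics}

For $y\in\cY:=[-1,1]^d$ consider
\[
\partial_tu+a(t,x,y)\cdot\nabla_xu=f(t,x,y)\quad\text{in }[0,T]\times\R^m,\qquad u(0,x,y)=u_0(x,y).
\]
We assume that $a=\sum_{j=1}^r\omega_jb_j$, with $\omega_j\ge0$ and $\sum_j\omega_j=1$. The \emph{atoms} $b_j$ are measurable in $t$ and satisfy
\begin{equation}\label{atoms}
|b_j|\le1,\qquad |b_j(t,x,y)-b_j(t,x',y')|\le|x-x'|+|y-y'| .
\end{equation}
The characteristic $z(t)=z(t;\tau,x,y)$ solves $z(t)=x+\int_\tau^ta(s,z(s),y)\,ds$. We approximate it on
\[
\Omega:=[0,T]^2\times[-1,1]^m\times\cY .
\]
There $|z|\le T+1$. By Gronwall's inequality, $z$ is $e^T$-Lipschitz in $x$ and $3e^T$-Lipschitz in all variables jointly. The solution is
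\begin{equation}\label{u}
u(t,x,y)=u_0\big(z(0;t,x,y),y\big)+\int_0^tf\big(s,z(s;t,x,y),y\big)\,ds .
\end{equation}

\subsection{Admissible Convection Fields}

The classes $\cB^q(M)$ now refer to the box $[-T-1,T+1]^m\times\cY$.

\begin{definition}\label{def:adm}
The field $a$ is \emph{$(q,M)$-admissible} if $b_j(t,\cdot,\cdot)\in\cB^q(M)$ for all $j,t$ and if, in case $q<2$, each atom satisfies one of the following conditions:
\begin{itemize}
\item[(T1)] $b_j$ is $1$-Lipschitz in $t$;
\item[(T2)] $b_{j,S}:=|S|^{-1}\int_Sb_j(s,\cdot,\cdot)\,ds\in\cB^q(M)$ for every interval $S\subset[0,T]$.
\end{itemize}
It is \emph{stably} admissible if this holds with $\cB^q_{\rm st}(M)$. It is \emph{affine} if $r=d$ and $b_j=y_ja_j(t,x)$, where $|a_j|\le1$ and $a_j$ is $1$-Lipschitz in $x$. We use the same terms for scalar fields $f$.
\end{definition}

By Remark \ref{rem:ex}(b), affine fields are stably $(m,CT^m)$-admissible and satisfy (T2).

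Rescaling time turns the hypotheses of \cite{D}, with Lipschitz constant $L$ and horizon $\widehat T$, into ours with $T=\lceil L\widehat T\rceil$. His affine fields become affine in the above sense. His compositionally sparse fields become admissible with $r=1$ and $q$ as in Remark \ref{rem:ex}(a). His two alternative assumptions on the time dependence give (T1) and (T2).

\section{Main Results}\label{sec:main}

We begin with general fields. Errors and Lipschitz constants refer to $\Omega$.

\begin{theorem}\label{thm:gen}
Let $a$ be $(q,M)$-admissible with $r$ atoms.

{\rm(a)} There is a network $\cN$ with
\[
\|z-\cN\|_\infty\le\e,\qquad \#\cN\lap Md(d+r)E^{q^*},\qquad \Lip\cN\le Cd\,e^T .
\]

{\rm(b)} If $a$ is stably admissible, then for every $\vartheta\in(0,1]$ there is a network $\cN$ with
\[
\|z-\cN\|_\infty\le\e,\qquad \#\cN\lap M(d+r)E^{q^*+\vartheta},\qquad \Lip\cN\le e^{CT/\vartheta}.
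\]
The constants do not depend on $\vartheta$. In particular, $\vartheta=1/\log E$ gives $\#\cN\lap M(d+r)E^{q^*}$.
\end{theorem}

For $q\ge2$ no regularity in time is needed. The Lipschitz bound in (a) is independent of $\e$, whereas the corresponding bound in \cite[Remark 4.4]{D} diverges as $\e\to0$.

For affine fields we obtain the following replacement for \eqref{old}. Recall that $p=\max\{m,4/3\}$.

\begin{theorem}\label{thm:aff}
Let $a$ be affine.

{\rm(a)} There is a ReLU network $\cN$, with weights bounded by $CT$, such that
\[
\|z-\cN\|_\infty\le\e,\qquad \#\cN\lap d\,E^p,\qquad \dep\cN\lap1 .
\]
For any $\vartheta\in(0,1]$ one can in addition have $\Lip\cN\le e^{CT/\vartheta}$, if $p$ is replaced by $p+\vartheta$.

{\rm(b)} For every $1\le D\le E^{p/2}$ there is a ReLU network $\cN$ with
\[
\|z-\cN\|_\infty\le\e,\qquad \#\cN\lap d^3E^p/D,\qquad \dep\cN\lap D,\qquad \Lip\cN\le Cd\,e^T .
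\]
In particular, size $\lap d^3E^{p/2}$ suffices.
\end{theorem}

Up to logarithms, the powers of $\e$ are optimal at every depth, and so is the factor $d$ in (a).

\begin{theorem}\label{thm:low}
Let $T=1$, $d\ge2$, $W\ge2$ and $\e\le\e_0(m)$. Consider the affine fields with $\omega_j=1/d$ whose coefficients $a_j$ are also $1$-Lipschitz in $t$. Suppose that for each of them $z$ is approximated within $\e$ by a ReLU network of size at most $W$ and depth at most $D$. Then
\begin{equation}\label{low1}
W\min\{W,\,D\log W\}\ge\frac{c\,\e^{-p}}{\log(1/\e)} .
\end{equation}
If all weights and biases are bounded by $R\ge1$, then also
\begin{equation}\label{low2}
WD\log(dWR/\e)\ge c\,d\,\e^{-p}.
\end{equation}
\end{theorem}

Finally, integrating a source term does not increase the exponent.

\begin{theorem}\label{thm:sol}
Consider approximation of $u$ within $\e$ on $[0,T]\times[-1,1]^m\times\cY$.

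{\rm(a)} Let $a$ and $f$ be $(q,M)$-admissible with $r$ atoms in total, and let $u_0\in\cB^q(M)$ be $1$-Lipschitz. Then size $\lap Md(d+r)E^{q^*}$ suffices.

{\rm(b)} Let $a$ and $f$ be affine, and let $u_0=u_0(x)$ be $1$-Lipschitz with $|u_0(0)|\le1$. Then the size and depth bounds of Theorem \ref{thm:aff} hold for $u$. The lower bounds of Theorem \ref{thm:low} also hold for this class of solutions.
\end{theorem}

Under the hypotheses of \cite[Theorem 4.7]{D}, part (a) applies, after scaling $u_0$ and $f$, with $q=m+(m+1)/\alpha$ and $r=d+1$. This gives the last row of the table in \S\,1.

\section{Comments and Outlook}\label{sec:comments}

The number $2(m+1)/3$ has a geometric explanation. A Lipschitz field can carry an independent bump of height $\delta$ in each of $\delta^{-(m+1)}$ space-time cells. A characteristic crosses $1/\delta$ of them, and each displaces it by about $\delta^2$. With random signs the total displacement is about $\delta^{3/2}$. The parameters can tilt the characteristics, so the flow records an X-ray transform of the field. At accuracy $\e\eqsim\delta^{3/2}$ it therefore contains about $\e^{-2(m+1)/3}$ bits. This exceeds $\e^{-m}$ exactly when $m=1$.

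The results have some limits. We have not optimized logarithmic factors, nor the powers of $d$ in Theorems \ref{thm:gen}(a), \ref{thm:aff}(b) and \ref{thm:sol}(a). These powers are higher than those displayed in \cite{D}. We control the Lipschitz constants of the realized functions, but not Dahmen's stronger composition norms. Our samples are chosen by an existence argument, and we do not claim that the weights depend continuously on $a$. For large $D$, the networks in Theorem \ref{thm:aff}(b) need weights with very many digits.

It remains open whether size $\lap dE^p$ is compatible with a Lipschitz constant independent of both $d$ and $\e$. Theorem \ref{thm:aff}(a) achieves this for every exponent larger than $p$.

\section{Proofs for \S\,\ref{sec:main}}\label{sec:proofs}

\subsection{Technical Prerequisites}

We clip the argument $x$ of all atoms, and of their approximating networks, to $[-T-1,T+1]^m$. This preserves \eqref{atoms} and does not change $z$ on $\Omega$. The approximation properties in Definition \ref{def:adm} then hold on all of $\R^m\times\cY$.

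We first construct an approximation of $z$ on an arbitrary \emph{finite} set $\cW\subset\Omega$.

\subsubsection{Macro time steps}\label{sss:macro}

Put $C_0=28\Gamma$, and let $n$ be the least positive integer with $2^n/n\ge16C_0TE$. Let $\lambda$ be the power of two with $1/(2C_0n)<\lambda\le1/(C_0n)$. Split $[0,T]$ into $K=T/\lambda$ intervals of length $\lambda$. Then $n,K\lap1$ and $E\le2^n\lap E$.

Let $\pi_\kappa$ denote clipping to the $\kappa$th interval, and put $\bar t=\max\{t,\tau\}$. The map $z(t;\tau,\cdot,y)$ is obtained by applying
\[
z(\pi_\kappa\bar t;\pi_\kappa\tau,\cdot,y),\quad\kappa=1,\dots,K,\qquad\text{and then}\qquad z(\pi_\kappa t;\pi_\kappa\bar t,\cdot,y),\quad\kappa=K,\dots,1 .
\]
Every tail of this composition is a flow map and hence $e^T$-Lipschitz.

We approximate the $2K$ factors one after another. Each must have accuracy $2^{-n}$ on the at most $\#\cW$ inputs it receives from its approximate predecessors. The error on $\cW$ is then at most
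\begin{equation}\label{macroerr}
2Ke^T2^{-n}\le\e/4 .
\end{equation}

\subsubsection{A multilevel iteration}

Fix a macro interval $I=[t_0,t_0+\lambda]$ and its finite set of inputs $w=(t,\tau,x,y)$, where $t,\tau\in I$. We suppress $w$, and in particular $y$, in the notation. Write
\[
z(s)=x+P(s)-P(\tau),\qquad P(s):=\int_{t_0}^sa(s',z(s'))\,ds' .
\]

Let $\cJ_i$ be the partition of $I$ into $2^i$ dyadic intervals, all half-open except the last. We call $i$ their generation. For a dyadic interval $J$, let $t_J$ be its left endpoint, and let $\mu_J$ be the mean of $a(s,z(s))$ over $J$. Denote by $[s]_l$ the left endpoint of the interval in $\cJ_l$ that contains $s$.

If the interval of $\cJ_i$ containing $s$ is the right half of its parent, let $J_i(s)$ be the left half. Let $\cD_l(s)$ be the set of $i\in\{1,\dots,l\}$ for which this happens. The intervals $J_i(s)$, $i\in\cD_l(s)$, partition $[t_0,[s]_l)$.

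We shall construct approximations $A_{J,k}$ of $\mu_J$ for $J\in\cJ_i$, $i\ge1$, $k\ge0$ and $i+k\le n$. For $0\le l\le n$ they define
\begin{equation}\label{PZ}
P_l(s):=\sum_{i\in\cD_l(s)}\lambda2^{-i}A_{J_i(s),\,l-i},\qquad Z_l(s):=x+P_l(s)-P_l^*(\tau).
\end{equation}
Here $P_l^*$ is either $P_l$ itself or its continuous substitute
\[
\widehat P_l(\tau):=\max_{J\in\cJ_l}\big(P_l(t_J)-|\tau-t_J|\big)\qquad\text{(componentwise)}.
\]
The output of the macro step is $x+P_n^*(t)-P_n^*(\tau)$. Note that $Z_l$ is constant on each interval of $\cJ_l$ and involves only $A_{J,k}$ with $k<l$. Conversely, $A_{J,k}$ will involve only $Z_l$ with $l\le k$.

To define $A_{J,k}$ for $J\in\cJ_i$, choose the base level
\begin{equation}\label{l0}
l_0:=\min\big\{k,\lceil(i+2k)/3\rceil\big\}\ge 2k/3 .
\end{equation}
Put $\chi_j=1$ if $b_j$ satisfies (T2), and $\chi_j=0$ otherwise. There is one \emph{exceptional case}: if some atom satisfies neither (T1) nor (T2), so that $q\ge2$, we take $l_0=0$ and all $\chi_j=0$.

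The \emph{cells} of $J$ are its dyadic subintervals of generation $\max\{i,l_0\}$. There are at most $4^{k-l_0+1}$ of them, since $3l_0\le i+2k+2$ and $l_0\le k$.

Let $B_{j,s,l}$ approximate $b_j(s,\cdot)$ within $2^{-l}$. If $\chi_j=1$, let $B_{j,S,l}$ approximate $b_{j,S}$ within $2^{-l}$. For $s$ in a cell $S$, put $\zeta:=Z_{l_0}(t_S)=Z_{l_0}(s)$ and
\begin{align*}
g(s,j)&:=b_j(s,z(s))+\chi_j\big(b_{j,S}(\zeta)-b_j(s,\zeta)\big),\\
g_l(s,j)&:=B_{j,s,l}(Z_l(s))+\chi_j\big(B_{j,S,l}(\zeta)-B_{j,s,l}(\zeta)\big)\qquad(l_0<l\le k),\\
g_{l_0}(s,j)&:=\begin{cases}B_{j,S,l_0}(\zeta),&\chi_j=1,\\ B_{j,t_S,l_0}(\zeta),&\chi_j=0.\end{cases}
\end{align*}
The correction term in $g$ has mean zero on each cell. Hence $\sum_j\omega_jg(\cdot,j)$ has mean $\mu_J$ over $J$.

Collect the values $g(s,j)$, for all $j$ and all of the finitely many inputs, into one vector. Its mean over a cell lies in the convex hull of its values on that cell. Consequently there is a finitely supported probability measure on $J$, giving equal mass to the cells, whose product with $(\omega_j)$ satisfies $\EE g=\mu_J$ for every input. All expectations below refer to this product measure, so no measurable choice of the $B_{j,s,l}$ is needed.

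Fix an integer $\Delta\ge1$. Choose levels $l_0<l_1<\dots<l_h=k$ with gaps at most $\Delta$ and $h\le\lceil k/\Delta\rceil$. Let $V$ be the least power of two with
\begin{equation}\label{V}
V\ge r,\qquad V>72\,n^24^\Delta\log(2m\#\cW).
\end{equation}
For lists $\Xi_\nu$ of $N_\nu:=V4^{k-l_\nu}$ pairs $(s,j)$, the same for all inputs, set
\begin{equation}\label{A}
A_{J,k}:=\EE g_{l_0}+\sum_{\nu=1}^h\frac1{N_\nu}\sum_{(s,j)\in\Xi_\nu}\big(g_{l_\nu}-g_{l_{\nu-1}}\big)(s,j).
\end{equation}
Since $g_{l_0}$ is constant on cells, $\EE g_{l_0}$ is a weighted sum with one term per cell and atom.

\begin{lemma}\label{lem:acc}
The lists can be chosen so that, for all inputs, all $J,k,l$ and all $s\in I$,
\[
|A_{J,k}-\mu_J|\le5\cdot2^{-k},\qquad |Z_l(s)-z(s)|\le2^{-l}.
\]
The output of the macro step then has error at most $2^{-n}$.
\end{lemma}

\begin{proof}
We prove the two estimates alternately by induction.

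Suppose that the first holds for all $k<l$, which is vacuous for $l=0$. By \eqref{PZ}, $|P_l-P|\le5l\lambda2^{-l}$ at the points $t_J$, $J\in\cJ_l$. Since $P$ is $1$-Lipschitz, both $P_l$ and $\widehat P_l$ are within $(5l+2)\lambda2^{-l}$ of $P$ on $I$. As $2(5l+2)\lambda\le1$, the estimate for $Z_l$ follows. For $l=n$ we also obtain the estimate for the output.

Now suppose that the second estimate holds for all $l\le k$. We claim that
\begin{equation}\label{gl}
|g-g_l|\le4\cdot2^{-l},\qquad l_0\le l\le k .
\end{equation}
For $l>l_0$ there are three approximation errors and the error of $Z_l$, each at most $2^{-l}$. For $l=l_0$ and $\chi_j=1$, the difference is at most $|z(s)-\zeta|+2^{-l_0}$. Under (T1) one adds $|s-t_S|\le2^{-l_0}$. In the exceptional case $|g|\le1$ and $|g_0|\le2$. This proves \eqref{gl}.

It follows that $|g_{l_\nu}-g_{l_{\nu-1}}|\le6\cdot2^{\Delta-l_\nu}$. Draw the entries of $\Xi_\nu$ independently, and fix an input and a component. By Hoeffding's inequality, the $\nu$th sample mean in \eqref{A} differs from its expectation by more than $2^{-k}/n$ with probability at most
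\[
2\exp\Big(-\frac{N_\nu4^{-k}}{72\,n^24^{\Delta-l_\nu}}\Big)=2\exp\Big(-\frac V{72\,n^24^\Delta}\Big)<\frac1{m\#\cW}.
\]
So some list works for all inputs and components. The expectations telescope and $h\le n$, which gives $|A_{J,k}-\EE g_k|\le2^{-k}$. Finally, $|\EE g_k-\mu_J|\le4\cdot2^{-k}$ by \eqref{gl}.
\end{proof}

\subsubsection{Counting evaluations}

A \emph{call of level $l$} is an evaluation of some $B_{j,s,l}$ or $B_{j,S,l}$. By \eqref{A}, the bound on the number of cells and $V\ge r$,
\begin{equation}\label{count}
\begin{gathered}
A_{J,k}\text{ uses at most }CV4^{k-l}\text{ calls of level }l\\
\text{and at most }CV4^{k-l}\text{ values of }Z_l,\qquad l_0\le l\le k,
\end{gathered}
\end{equation}
and it uses no other levels. The exponent $2(k-l)+ql$ is affine in $l$. It equals $qk$ at $l=k$ and $2(q+1)k/3$ at $l=2k/3$. With \eqref{l0} this gives
\begin{equation}\label{cost}
\sum_{\text{calls}}1\le CV4^{k-l_0}\le CV2^{2k/3},\qquad \sum_{\text{calls}}2^{q\cdot\text{level}}\le CnV2^{q^*k}.
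\end{equation}
The second bound also holds in the exceptional case, because then $q\ge2$.

\subsection{Proof of Theorem \ref{thm:gen}}

Take $P_l^*=\widehat P_l$, and let the $B$'s be the networks from Definition \ref{def:adm}. The construction then consists of these networks, linear combinations, maxima and absolute values, so it is a network.

By \eqref{cost}, computing $A_{J,k}$ from the $Z_l$ costs $\lap MV2^{q^*k}$. The $2^l$ values of $Z_l$ are computed once, at an additional cost of at most $Cn2^l$, and are shared by all calls. Since $q^*\ge1$, we have $\sum_{i+k\le n}2^i2^{q^*k}\le n^22^{q^*n}$. Lemma \ref{lem:acc} and \eqref{macroerr} therefore give a network $\cN_0$ with
\begin{equation}\label{N0}
\max_{\cW}|z-\cN_0|\le\e/4,\qquad \#\cN_0\lap MVE^{q^*}.
\end{equation}

\noindent\emph{Part (a).} Take $\Delta=1$. Let $\cW$ be the grid of Lemma \ref{lem:ext} for $U=\Omega$, $N=m+d+2$, $R=T+1$ and $G=3e^T$, with the mesh size chosen so that its product with $G$ lies in $(\e/4,\e/2]$. Then $\log\#\cW\lap d$, so $V\lap d+r$. Lemma \ref{lem:ext} and \eqref{N0} give the claim.

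\medskip\noindent\emph{Part (b).} Take $\Delta=\lceil\vartheta n/2\rceil$ and $\Gamma$-Lipschitz networks $B$. The number $h$ in \eqref{A} is at most $\bar h:=\min\{n,3/\vartheta\}$. The absolute values of the coefficients of all calls in \eqref{A} sum to at most $1+6h\le7\bar h$.

Compare two arbitrary inputs $w,w'$ of one macro step. Let $\delta_0=\max\{|x-x'|,|y-y'|\}$. Let $\delta_1$ be the maximum of $|y-y'|$ and of all differences between corresponding values $Z_l(s)$. Corresponding values $P_l(s)$ differ by at most $7\bar h\Gamma\lambda\delta_1$. With $\theta:=14\bar h\Gamma\lambda\le1/2$, we obtain
\[
\delta_1\le\delta_0+|\tau-\tau'|+\theta\delta_1 .
\]
The two outputs therefore differ by at most
\[
\delta_0+|\tau-\tau'|+|t-t'|+\theta\delta_1\le(1+2\theta)\big(\delta_0+|\tau-\tau'|+|t-t'|\big).
\]
Compose the $2K$ steps and use $\sum_\kappa|\pi_\kappa s-\pi_\kappa s'|=|s-s'|$. This yields
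\[
\Lip\cN_0\le G_*:=5e^{4K\theta}=5e^{56\Gamma\bar hT}\le e^{CT/\vartheta}.
\]

The number $G_*$ does not depend on $\cW$. It exceeds $\Lip z$, and $\log G_*\lap1$ because $\bar h\le n$. We may thus take for $\cW$ an $\e/(4G_*)$-net of $\Omega$ with $\log\#\cW\lap d$. Then $\cN_0$ has error at most $\e$ on all of $\Omega$. Moreover $V\lap r+d4^\Delta\lap(d+r)E^\vartheta$, and \eqref{N0} gives the size bound.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:aff}}\label{ss:aff}

For (a), apply the construction of Theorem \ref{thm:gen}(b) to the networks of Remark \ref{rem:ex}(b), with $q=m$, $r=d$ and $M=CT^m\lap1$. The network has $O(Kn)$ successive stages, each of depth at most $Cn$. All its weights are bounded by $CT$.

For (b), we run the same iteration on binary digits and compute only those $A_{J,k}$ that are needed. Take $\Delta=1$, $P_l^*=P_l$, all $\chi_j=1$, and the grid $\cW$ used for Theorem \ref{thm:gen}(a). Then $V\lap d$. Put
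\[
\Sigma:=2^{pn}/D,\qquad\text{so that}\qquad 2^{2n/3}\le2^{pn/2}\le\Sigma\lap E^p/D .
\]

\noindent\emph{Step 1: reduction to tables.} Changing the $\omega_j$ by $\eta$ in the $\ell_1$ norm changes $z$ by at most $\eta e^T$. After halving $\e$, we may therefore assume that the $\omega_j$ are dyadic rationals with $O(\log(dE))$ digits, still summing to one.

We choose $B_{j,S,l}(\xi,y)=y_j\Theta_{j,S,l}[\xi]$. The address is obtained by clipping $\xi$ to $[-T-1,T+1]^m$ and rounding down to $2^{-l-1}\Z^m$. The entry is the value of $|S|^{-1}\int_Sa_j(s,\cdot)\,ds$ at that point, rounded to $2^{-l-1}\Z^m$. The functions $B_{j,s,l}$ are defined likewise from $a_j(s,\cdot)$. The errors are at most $2^{-l}$, and each table has $\lap2^{ml}$ entries. Lemma \ref{lem:acc} applies, since its proof uses only these error bounds.

The coefficients in \eqref{PZ} and \eqref{A} are dyadic, and $Z_l$ enters a call only through an address. So the number of digits does not accumulate. All quantities are exactly representable with $\lap1$ digits, and each address or coefficient is computed by a Boolean circuit of size $\lap1$.

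After scaling by a power of two, each component of $A_{J,k}$ is a sum as in Lemma \ref{lem:table}, with one table per call. By \eqref{cost}, $N\lap d2^{2k/3}$ and $H\lap d2^{pk}$. Since $p/2\ge2/3$, we can compute $A_{J,k}$ from the $Z_l$ with depth $\lap D$ and size
\begin{equation}\label{single}
\lap d\big(2^{pk/2}+2^{pk}/D\big)\le2d\,2^{-2(n-k)/3}\,\Sigma .
\end{equation}

\noindent\emph{Step 2: times that do not depend on the input.} Let $\cT_l$ be the set of nodes $[s]_l$ such that $Z_l(s)$ is used by at least one of the $A_{J,k}$, $i+k\le n$. By \eqref{count},
\[
\#\cT_l\le2^l,\qquad \#\cT_l\le CV\sum_{i+k\le n,\ k\ge l}2^i4^{k-l}\lap d\,4^{n-l}.
\]
The inequality $\min\{X,X'\}\le X^{2/3}X'^{1/3}$ gives $\#\cT_l\lap d2^{2n/3}\le d\Sigma$.

Fix $i\le l$ and put $k=l-i$. By the same inequality, the number of intervals $J\in\cJ_i$ needed to evaluate $P_l$ on $\cT_l$ is at most
\[
\min\{2^i,\#\cT_l\}\lap d\,2^{2i/3}\,2^{2(n-l)/3}=d\,2^{2(n-k)/3}.
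\]
By \eqref{single}, all values $P_l(s)$ with $s\in\cT_l$ and $l\le n$ together cost $\lap d^2\Sigma$.

\medskip\noindent\emph{Step 3: the times $t$ and $\tau$.} For $s\in\{t,\tau\}$ and each of the $O(n^2)$ pairs $(i,k)$, we need $A_{J_i(s),k}$ whenever $J_i(s)$ is defined. Whether it is defined, and its index, can be read from the digits of $s$.

If $i\le k$, write
\[
A_{J_i(s),k}=\sum_{J\in\cJ_i}\mathbf 1_{\{J=J_i(s)\}}A_{J,k}
\]
and treat the right side as a \emph{single} sum in Lemma \ref{lem:table}. Its addresses come from values of $Z_l$ on $\cT_l$, $l\le k$. Here $l_0\ge(i+2k)/3$, so \eqref{cost} gives
\[
N\lap d\,2^i4^{k-l_0}\le d\,2^{(i+2k)/3}\le d\,2^{2n/3},\qquad H\lap d\,2^i2^{pk}\le d\,2^{pn}.
\]
The size is therefore $\lap d\Sigma$.

If $i>k$, then $l_0=k$. There are no samples, and $J=J_i(s)$ is its own only cell. Moreover, $t_J$ and $s$ lie in the same interval of generation $i-1\ge k$. Hence
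\[
A_{J,k}=\sum_{j=1}^d\omega_jy_j\,\Theta_{j,J,k}[Z_k(s)] .
\]
For each $j$, merge the tables of all $J\in\cJ_i$, making the index of $J$ part of the address. Then $N=d$ and $H\lap d2^i2^{mk}\le d2^{pn}$. Again the size is $\lap d\Sigma$.

\medskip\noindent\emph{Step 4: assembly.} Steps 2 and 3 compute $Z_l$ on $\cT_l\cup\{t,\tau\}$ from the corresponding values at lower levels, with depth $\lap D$. The output of a macro step is $Z_n(t)$. All levels and macro steps together have size $\lap d^2\Sigma$ and depth $\lap D$, and the error on $\cW$ is at most $\e/4$. Lemma \ref{lem:ext} now proves (b).\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:low}}

Write $F_a(x,y)$ for the first component of $z(1;0,x,y)$.

\begin{lemma}\label{lem:pack}
For $d\ge2$ and $\e\le\e_0(m)$, the class in Theorem \ref{thm:low} contains at least $\exp(cd\e^{-p})$ fields whose functions $F_a$ have pairwise uniform distance greater than $6\e$.
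\end{lemma}

\begin{proof}
Let $N$ be a large even integer and $\delta=1/N$.

\medskip\noindent\emph{The case $m\ge2$.} Split $[-1,1]^m$ into $N^m$ equal cubes with centers $x_\nu$. For an array of signs $\sigma$, set
\[
a_j(x)=e_1\sum_\nu\sigma_{j\nu}\big(\delta-|x-x_\nu|\big)_+ .
\]
By Hoeffding's inequality and greedy selection, there are at least $\exp(dN^m/8)$ arrays any two of which differ in at least a quarter of their entries.

Solving the equation from $x_\nu$ gives the displacement $\delta\operatorname{sign}(\theta)(1-e^{-|\theta|})e_1$ at time one, where $\theta=d^{-1}\sum_jy_j\sigma_{j\nu}$. For two selected arrays $\sigma,\sigma'$, choose $\nu$ at which they differ for at least $d/4$ indices $j$, and take $y_j=\sigma_{j\nu}$. Then $\theta=1$ and $\theta'\le1/2$, so the displacements differ by more than $\delta/5$. It remains to take $N\eqsim1/\e$.

\medskip\noindent\emph{The case $m=1$.} Let $\phi(s)=(\min\{s,1-s\})_+$ and $\psi(s)=(2\pi)^{-1}\sin(2\pi s)\mathbf 1_{[0,1]}(s)$. Put $d'=\lfloor d/2\rfloor$. For a real array $\sigma=(\sigma_j)_{j\le d'}$, with $\sigma_j\in\R^{N\times N}$, define
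\[
a_j^\sigma(t,x)=\delta\sum_{\mu,\nu=0}^{N-1}\sigma_{j\mu\nu}\,\phi(Nt-\mu)\,\psi(Nx-\nu)\quad(j\le d'),\qquad a_j^\sigma=1\quad(j>d').
\]
Arrays of signs give fields in the required class. Let
\[
X_tg(x,v):=\int_0^tg(s,x+vs)\,ds,
\]
and denote by $\langle\cdot\rangle$ the average over $(x,v)\in[\frac14,\frac34]\times[-\frac1{16},\frac1{16}]$.

\emph{Step 1: an upper bound.} Let $g=a_j^\sigma$ with $j\le d'$. Since $\int\psi=0$, the primitive $G$ of $g$ in $x$ is supported in the same cells, and $\|G\|_{L_2}\le C\delta\|g\|_{L_2}$. Also $\|g\|_{L_2}\le C\delta^2\|\sigma_j\|_2$.

The Fourier transform of $X_tg$ in $x$ is $\int_0^t\hat g(s,\xi)e^{2\pi\mathrm i\xi vs}\,ds$. Plancherel's theorem in $x$ and then in $v$ gives, for $0\le t\le1$,
\begin{equation}\label{xray}
\|X_tg\|_{L_2(\R^2)}^2=\int_0^t\!\!\int_\R\frac{|\hat g(s,\xi)|^2}{|\xi|}\,d\xi\,ds\le2\pi\|g\|_{L_2}\|G\|_{L_2}\le C\delta^5\|\sigma_j\|_2^2 .
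\end{equation}
Hence the seminorm $\Phi(\sigma):=d^{-1}\sum_{j\le d'}\langle|X_1a_j^\sigma|\rangle$ satisfies
\begin{equation}\label{PhiLip}
\Phi(\sigma)\le Cd^{-1/2}\delta^{5/2}\|\sigma\|_2 .
\end{equation}

\emph{Step 2: many separated arrays.} Call $\mu$ good for $(x,v)$ if the fractional part of $Nx+v\mu$ lies in $[\frac3{16},\frac5{16}]$. Then for some $\nu\in\{0,\dots,N-1\}$, the number $N(x+vs)-\nu$ stays in $[\frac18,\frac38]$ for $\mu\delta\le s\le(\mu+1)\delta$. The coefficient of $\sigma_{j\mu\nu}$ in $X_1a_j^\sigma(x,v)$ is therefore at least $c\delta^2$.

The number $\gamma(x,v)\le N$ of good indices has $\langle\gamma\rangle=N/8$, so $\langle\sqrt\gamma\rangle\ge\sqrt N/8$. For independent random signs, Khintchine's inequality $\EE|\sum\sigma_ic_i|\ge2^{-1/2}\|c\|_2$ and $d'\ge d/3$ yield
\[
\EE\Phi(\sigma)\ge2c_1\delta^{3/2}
\]
with an absolute constant $c_1>0$. By symmetry and convexity, $\EE\Phi(\sigma-\sigma')\ge\EE\Phi(\sigma)$ for every fixed $\sigma'$.

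We use Talagrand's inequality \cite{Ta} in the following form. A convex function of independent random signs, with Euclidean Lipschitz constant $\Lambda$, deviates from its mean by at least $u$ with probability at most $Ce^{-cu^2/\Lambda^2}$. Together with \eqref{PhiLip}, it gives
\[
\mathbb P\big\{\Phi(\sigma-\sigma')\le c_1\delta^{3/2}\big\}\le Ce^{-cdN^2}.
\]
For large $N$ and a smaller $c$, greedy selection produces at least $\exp(cdN^2)$ sign arrays with $\Phi(\sigma-\sigma')>c_1\delta^{3/2}$ for any two of them.

\emph{Step 3: from lines to characteristics.} Fix two such arrays and a number $\kappa\in(0,1]$. Given $(x,v)$, choose
\[
y_j=\kappa\operatorname{sign}X_1a_j^{\sigma-\sigma'}(x,v)\quad(j\le d'),\qquad y_j=\frac{vd}{d-d'}\quad(j>d').
\]
Write the characteristic for $\sigma$ as $z^\sigma(t)=x+vt+\eta(t)$, and let $\ell(t)=d^{-1}\sum_{j\le d'}y_jX_ta_j^\sigma(x,v)$. The Lipschitz bound gives $|\eta(t)-\ell(t)|\le\kappa\int_0^t|\eta|$. By Gronwall's inequality,
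\[
|\eta(1)-\ell(1)|\le e\kappa\int_0^1|\ell|\le\frac{e\kappa^2}d\sum_{j\le d'}\int_0^1|X_ta_j^\sigma(x,v)|\,dt .
\]
By \eqref{xray} and $\|\sigma_j\|_2=1/\delta$, the right side has average at most $C\kappa^2\delta^{3/2}$. The same holds for $\sigma'$. Therefore
\[
\big\langle|z^\sigma(1)-z^{\sigma'}(1)|\big\rangle\ge\kappa\Phi(\sigma-\sigma')-2C\kappa^2\delta^{3/2}\ge c\delta^{3/2},
\]
if $\kappa$ is a sufficiently small absolute constant. Taking $N\eqsim\e^{-2/3}$ finishes the proof.
\end{proof}

We now count networks, keeping only their first output at $(t,\tau)=(1,0)$. There are at most $(W+d)^{CW}$ architectures of size at most $W$.

\medskip\noindent\emph{Bounded weights.} Suppose that the weights are bounded by $R$. By induction over the depth, changing each weight by at most $\eta$ within $[-R,R]$ changes the output by at most $(2WR)^{CD}\eta$. Rounding the weights thus gives an $\e$-cover of the networks whose cardinality has logarithm at most $CWD\log(dWR/\e)$. Different fields from Lemma \ref{lem:pack} need different elements of this cover. This proves \eqref{low2}.

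\medskip\noindent\emph{Arbitrary weights.} By \cite{BHLM}, a ReLU architecture of size $W$ and depth $D$, with skip connections allowed, has pseudodimension at most
\[
\Pi:=CW\min\{W,D\log W\}.
\]
The functions $F_a$ are $3e$-Lipschitz. Those from Lemma \ref{lem:pack} therefore remain $4\e$-separated on a fixed grid with at most $(C/\e)^{m+d}$ points. Their approximating networks are $2\e$-separated there.

Compare the values on this grid with the thresholds in $\e\Z\cap[-3,3]$. Different fields give different sign patterns. By Sauer's lemma, one architecture produces at most $(C/\e)^{(m+d+1)\Pi}$ patterns. Hence
\[
cd\,\e^{-p}\le CW\log(W+d)+Cd\,\Pi\log(1/\e)\le Cd\,\Pi\log(1/\e),
\]
which is \eqref{low1}.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sol}}

Clip the spatial arguments of $a,f,u_0$ as before, and put $\theta=T/(T+1)$. On the time interval $[0,T+1]$, consider the following field on $\R^{m+1}$:
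\[
\tilde a(s,(x,v),y):=\theta\,\big(a(\theta s,x,y),0\big)+(1-\theta)\,\big(0,f(\theta s,x,y)\big).
\]
It is a convex combination of the time-rescaled atoms of $a$ and $f$, and it is $(q,CM)$-admissible. Its characteristic starting from $(x,0)$ at time $t/\theta$ takes at time zero the value
\[
\Big(z(0;t,x,y),\ -\frac1T\int_0^tf\big(s,z(s;t,x,y),y\big)\,ds\Big).
\]
Approximate this characteristic within $\e/(3T)$, which changes $E$ by a factor $\lap1$. Approximate $u_0$ within $\e/3$. Then \eqref{u} and Theorem \ref{thm:gen}(a) give part (a).

In part (b), the $2d$ atoms of $\tilde a$ do not depend on $v$. Their networks and tables involve only $m$ spatial variables, so the proof in \S\,\ref{ss:aff} applies with the same $p$. For $u_0$ we use \eqref{mcshane} in the case of polylogarithmic depth. For general $D$ we use one table with $\lap\e^{-m}$ entries. By Lemmas \ref{lem:table} and \ref{lem:ext}, this costs size $\lap\e^{-m}/D+\e^{-m/2}\lap E^p/D$ and depth $\lap D$.

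For the lower bounds take $f=0$, $u_0(x)=x_1$, and the reversed field $-a(1-t,x,y)$. Then $u(1,\cdot,\cdot)=F_a$, and the proof of Theorem \ref{thm:low} applies.\hfill$\Box$

\section*{Appendix A}

\paragraph{Proof of Lemma \ref{lem:ext}.} For $\nu=0,\dots,\rho-1$ consider the shifted grid $\Lambda_\nu=h(\Z+\nu/\rho)$. Put
\[
\Delta_\nu(w):=\min_{i\le N}\operatorname{dist}(w_i,\Lambda_\nu),\qquad \gamma:=\frac h{8\rho},\qquad \eta:=2Gh .
\]
Each coordinate is closer than $4\gamma$ to at most one of the grids. Since $\rho>N$, every $w$ has an index $\nu$ with $\Delta_\nu(w)\ge4\gamma$. The function $\Delta_\nu$ is $1$-Lipschitz. On $U$ it is a network of size $O(Nb)$ and depth $O(b)$, because a sawtooth is a rescaled iterate of the hat function.

Let $w^\nu$ be obtained by rounding each coordinate of $w$ down to $\Lambda_\nu$ and clipping to $U$. Then $w^\nu\in U\cap(h/\rho)\Z^N$ and $|w-w^\nu|\le h$. If $X\in[0,2^{k+1})$ has distance at least $\gamma'$ from $\Z$, its leading binary digit equals
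\[
\big((X-2^k)_+-(X-2^k-\gamma')_+\big)/\gamma' .
\]
Subtracting this digit times $2^k$ and repeating, with $\gamma'=\gamma/h$, we obtain a network of size $O(Nb)$ and depth $O(b)$ that returns $w^\nu$ and its digits whenever $\Delta_\nu(w)\ge\gamma$.

Apply $\cN_0$ to its output, clip to $[-R,R]^m$, and call the result $F_\nu$. Then $|F_\nu-F|\le\eta$ where $\Delta_\nu\ge\gamma$, and $F_\nu$ is locally constant where $\Delta_\nu>\gamma$.

Let $\psi$ equal $2R+3\eta$ on $[0,\gamma]$, $3\eta$ at $2\gamma$, and $0$ on $[4\gamma,\infty)$, and let it be affine in between. Define, componentwise,
\[
\cN:=\max_\nu\big(F_\nu-\psi(\Delta_\nu)\big).
\]
Every term is at most $F+\eta$, and some term is at least $F-\eta$. This gives the error bound.

Terms with $\Delta_\nu\le2\gamma$ are at most $F-2\eta$, so they never attain the maximum. The other terms are locally Lipschitz with constant $3\eta/(2\gamma)=24\rho G\le48NG$. Since all terms are continuous and $U$ is convex, this bounds $\Lip(\cN|_U)$. The size and depth bounds follow from the construction.\hfill$\Box$

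\paragraph{Proof of Lemma \ref{lem:table}.} By separating positive and negative parts, we may assume that all entries and coefficients are nonnegative. Let $L$ be the largest power of two not exceeding $\min\{D,\sqrt H\}$, and put $Q=2^{3b}$.

Cut each table into blocks of length $L$, padding with zeros. There are at most $N+H/L$ blocks. Store block $u$ of table $\nu$ in the single weight
\[
W_{\nu,u}:=\sum_{i=0}^{L-1}\Theta_\nu[uL+i]\,Q^i .
\]
Write $\kappa_\nu=u_\nu L+i_\nu$ with $0\le i_\nu<L$. The indicator of $u=u_\nu$ is a circuit of size $O(b)$. So all the numbers $W_{\nu,u_\nu}$ can be selected with size $O(b(N+H/L))$.

For a bit $\chi$ and a number $0\le X\le X_{\max}$, we have $\chi X=(X-X_{\max}(1-\chi))_+$. Multiplication by $c_\nu$ therefore costs $O(b)$. So does multiplication by $Q^{L-1-i_\nu}$: for each binary digit $\chi$ of the exponent, in position $k$, replace $X$ by $X+(Q^{2^k}-1)\chi X$. We can thus form
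\[
\sum_{\nu=1}^Nc_\nu\,Q^{L-1-i_\nu}\,W_{\nu,u_\nu}=\sum_{i=0}^{2L-2}\gamma_iQ^i .
\]
Each $\gamma_i$ is a sum of at most $N$ products of a coefficient and an entry. Hence $0\le\gamma_i<N4^b\le Q$, and no carries occur. The shifts have aligned the requested entries, so that $\gamma_{L-1}=\sum_\nu c_\nu\Theta_\nu[\kappa_\nu]$.

It remains to extract the at most $6bL$ binary digits of this one integer. For an integer $0\le X<2^{k+1}$, the leading digit is $(X-2^k+1)_+-(X-2^k)_+$. The extraction therefore has size and depth $O(bL)$. Since $L\le\min\{D,\sqrt H\}$ and $H/L\le2H/D+2\sqrt H$, the claim follows.\hfill$\Box$

\end{document}
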